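\documentclass[twoside,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{remark}{\bf Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A generalized shift-splitting sweep for saddle point problems, with nearly optimal worst-case cost in each block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We determine, up to polylogarithmic factors, how many products with each block are needed to solve a nonsingular saddle point system with symmetric positive semidefinite diagonal blocks $A$, $C$ and coupling block $B$. Suppose that upper bounds are given for the norms of the blocks of the matrix and of its inverse, and let $\kappa_A$, $\kappa_B$, $\kappa_C$ be the products of corresponding bounds. In exact arithmetic, one algorithm solves the system with $1+\sqrt{\kappa_A}$ products with $A$, $1+\kappa_B$ products with $B$ and $B^T$, and $1+\sqrt{\kappa_C}$ products with $C$, each multiplied by a factor that is polylogarithmic in the bounds and the accuracy. Apart from this factor, no deterministic algorithm can improve any of the three counts in the worst case. Without the square roots, the upper bounds hold for every nonsingular two-by-two block matrix. The main tool is an ordered product of generalized shift-splitting steps, in which the product of the two shifts is fixed and their ratio varies geometrically.

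\section{Introduction}\label{Sec1}

We study the linear system
\begin{equation}\label{sys}
\cA u\equiv\begin{pmatrix}A&B^T\\-B&C\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=b,
\end{equation}
in which $A\in\mathbb{R}^{n\times n}$ and $C\in\mathbb{R}^{m\times m}$ are symmetric positive semidefinite, $B\in\mathbb{R}^{m\times n}$, and $\cA$ is nonsingular. No rank condition is imposed on $B$. Mixed and stabilized finite element methods and constrained optimization lead to systems of this form \cite{BGL,ESW}. The three blocks have different origins, and the costs of multiplying a vector by them can differ greatly.

The shift-splitting preconditioner of Bai, Yin and Su \cite{BYS} was adapted to \eqref{sys} with $C=0$ by Cao, Du and Niu \cite{CDN}, and Chen and Ma \cite{CM} gave it a second parameter. Salkuyeh, Masoudi and Hezari \cite{SMH} treated $C\ne0$ with the preconditioner
\[
\mathcal{P}_{MGSS}=\tfrac12(\Omega+\cA),\qquad \Omega=\diag(\alpha I,\beta I).
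\]
For positive definite $A$ and $B$ of full row rank, they proved that the associated iteration converges for all $\alpha,\beta>0$. They apply the preconditioner through an inner iteration for the matrix
\begin{equation}\label{schur}
S=\alpha I+A+B^T(\beta I+C)^{-1}B .
\end{equation}
Small shifts give a more accurate preconditioner, but its application then becomes as hard as \eqref{sys} itself. Two questions therefore lie behind the choice of the parameters. How much work with each block does \eqref{sys} require? Can shift-splitting attain this amount when all the inner work is counted?

The first question has been studied in optimization. Let $\ell_A,\ell_B,\ell_C>0$ be upper bounds for $\norm{A},\norm{B},\norm{C}$, where $\norm{\cdot}$ is the 2-norm. Salim et al.\ \cite{SCKR} obtained separate optimal counts for equality constrained problems. The most general result that we know is due to Kovalev and Borodich \cite{KB}. It covers smooth convex--concave problems with bilinear coupling. For \eqref{sys} it is expressed through
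\[
\delta_x=\lambda_{\min}(A)+\lambda_{\min}(B^TB)/\ell_C,\qquad
\delta_y=\lambda_{\min}(C)+\lambda_{\min}(BB^T)/\ell_A .
\]
If these numbers are positive, their method needs of the order of
\begin{equation}\label{KBcounts}
\sqrt{\ell_A/\delta_x},\qquad \ell_B/\sqrt{\delta_x\delta_y},\qquad \sqrt{\ell_C/\delta_y}
\end{equation}
products with $A$, with $B$ and $B^T$, and with $C$ for each digit of accuracy. These counts are optimal in terms of the extreme singular values of the separate blocks. Such data, however, ignore the relative position of the blocks. For instance, $\delta_y=0$ for the stabilized Stokes matrices tested in \cite{SMH}.

In this paper each block is paired with the corresponding block of the inverse. Write
\begin{equation}\label{bounds}
K=\cA^{-1}=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{pmatrix},\qquad
\norm{K_{11}}\le k_A,\quad \norm{K_{12}},\norm{K_{21}}\le k_B,\quad \norm{K_{22}}\le k_C,
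\end{equation}
with $k_A,k_B,k_C>0$, and define the block condition numbers
\[
\kappa_A=\ell_Ak_A,\qquad \kappa_B=\ell_Bk_B,\qquad \kappa_C=\ell_Ck_C .
\]
Our main result, Theorem \ref{main}, states that the three counts
\begin{equation}\label{counts}
1+\sqrt{\kappa_A},\qquad 1+\kappa_B,\qquad 1+\sqrt{\kappa_C}
\end{equation}
can be attained simultaneously in exact arithmetic, up to a factor polylogarithmic in the six bounds and the accuracy. They are the counts that the conjugate gradient (CG) method needs for $A$ or $C$ alone, and that CG on the normal equations needs for $B$ alone, at these condition numbers. Thus the conditioning of one block affects the work done with the others only through logarithms. Under the assumptions of \cite{KB}, the numbers \eqref{counts} can always be taken no larger than a constant times \eqref{KBcounts}, and each can be smaller by an arbitrarily large factor.

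When $k_B^2$ is comparable with $k_Ak_C$, one scaling balances all blocks of $K$, and the result follows from the sliding technique of \cite{LO,KB}. The ratio $k_Ak_C/k_B^2$ is invariant under block scaling, so the remaining cases need another idea. We keep $\alpha\beta$ fixed, which fixes the strength of the coupling in every shifted system, and let $\alpha/\beta$ run through a geometric sequence. Geometric shifts are classical in alternating direction methods \cite{PR}, whose logarithmic step count rests on commutativity \cite{BV}. Long products of approximate factors also occur in the Laplacian solver of Peng and Spielman \cite{PS}. Here commutativity is replaced by the bound on $K_{12}$ and $K_{21}$, together with the order of the factors.

Section \ref{Sec2} introduces and analyses the sweep. Section \ref{Sec3} contains the upper and lower bounds on the number of products. Section \ref{Sec4} gives comparisons and examples, and Section \ref{Sec5} concludes the paper.

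\section{The generalized shift-splitting sweep}\label{Sec2}

A real square matrix $M$ is called \emph{accretive} if $M+M^T$ is positive semidefinite. In that case $\norm{(I+M)^{-1}}\le1$. Principal submatrices of $M$ are accretive, and so is $M^{-1}$ when it exists. In this section $A$ and $C$ need not be symmetric. We assume only that they are accretive, that $\cA$ is nonsingular, and that \eqref{bounds} holds with
\begin{equation}\label{regime}
k_Ak_C\ge k_B^2 .
\end{equation}
Then $\cA$ and $K$ are accretive. The restriction \eqref{regime} will be removed in Section \ref{Sec3}.

Let $J$ be the least positive integer with $J2^J\ge k_Ak_C/k_B^2$. By minimality,
\begin{equation}\label{Jbound}
J2^J\le 4k_Ak_C/k_B^2,\qquad J\le 1+\log_2(k_Ak_C/k_B^2).
\end{equation}
For $j=0,\ldots,J$ put
\[
\alpha_j=\frac{2^{-j}k_C}{10Jk_B^2},\qquad \beta_j=\frac{2^j}{10k_C},\qquad \Omega_j=\diag(\alpha_jI,\beta_jI).
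\]
These shifts satisfy
\begin{equation}\label{shifts}
\alpha_j\beta_jk_B^2=\delta:=\frac1{100J},\qquad \frac1{40}\le\alpha_Jk_A\le\frac1{10},\qquad \beta_0k_C=\frac1{10}.
\end{equation}
Let $S_j$ be the matrix \eqref{schur} with $(\alpha,\beta)=(\alpha_j,\beta_j)$, so that $S_j^{-1}$ is the $(1,1)$-block of $(\Omega_j+\cA)^{-1}$. We approximate $\cA^{-1}$ by
\begin{equation}\label{Q}
\mathcal{Q}=(\Omega_0+\cA)^{-1}\begin{pmatrix}T&0\\0&I\end{pmatrix},\qquad T=T_1T_2\cdots T_J,\qquad T_j=I+\alpha_jS_j^{-1}.
\end{equation}
Without the factor $T$, this is $\frac12\mathcal{P}_{MGSS}^{-1}$. A residual $r=(r_1;r_2)$ will be measured in the norms
\[
\norm{r}_{(j)}=\norm{\Omega_j^{-1/2}r},\qquad \norm{r}_*=\left(k_A\norm{r_1}^2+k_C\norm{r_2}^2\right)^{1/2}.
\]

\begin{lem}\label{Lem1}
The matrices $\Omega_j(\Omega_j+\cA)^{-1}$ and $\cA(\Omega_j+\cA)^{-1}$ have norm at most one with respect to $\norm{\cdot}_{(j)}$. Moreover $\norm{T_j}\le2$, and $R_j=I-\alpha_jS_j^{-1}$ satisfies
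\begin{equation}\label{Rj}
\norm{R_j}\le1,\qquad R_j^{-1}=I+\alpha_jK_{11}-E_j\quad\text{with}\quad\norm{E_j}\le\delta .
\end{equation}
\end{lem}

\begin{proof}
Put $\widehat\cA_j=\Omega_j^{-1/2}\cA\Omega_j^{-1/2}$. The similarity $M\mapsto\Omega_j^{-1/2}M\Omega_j^{1/2}$ takes the two matrices to $(I+\widehat\cA_j)^{-1}$ and $(I+\widehat\cA_j^{-1})^{-1}$. Since $\widehat\cA_j$ is accretive, the first claim follows. The $(1,1)$-blocks of the two matrices are $\alpha_jS_j^{-1}$ and $R_j$, and the similarity does not change them. Hence both blocks have norm at most one, and $\norm{T_j}\le 2$.

Finally, $\cA(\Omega_j+\cA)^{-1}=(I+\Omega_jK)^{-1}$. Therefore $R_j^{-1}$ is the Schur complement of $I+\beta_jK_{22}$ in $I+\Omega_jK$. This gives the formula in \eqref{Rj} with
\[
E_j=\alpha_j\beta_jK_{12}(I+\beta_jK_{22})^{-1}K_{21}.
\]
As $K_{22}$ is accretive, $\norm{E_j}\le\alpha_j\beta_jk_B^2=\delta$.
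\end{proof}

The next lemma is the central step. The factors $T_j$ need not commute, and their product can be exponentially large in $J$. In the order chosen in \eqref{Q}, the perturbations $E_j$ are nevertheless not amplified.

\begin{lem}\label{Lem2}
We have $\norm{R_0T-I}\le0.15$.
\end{lem}

\begin{proof}
Since $2\alpha_j=\alpha_{j-1}$, Eq.\ \eqref{Rj} gives
\[
T_j=2I-R_j=(2R_j^{-1}-I)R_j=\left(R_{j-1}^{-1}+E_{j-1}-2E_j\right)R_j .
\]
Consequently
\[
R_{j-1}T_j=(I+D_j)R_j,\qquad D_j=R_{j-1}(E_{j-1}-2E_j),\qquad\norm{D_j}\le3\delta .
\]
Applying this identity for $j=1,\ldots,J$ in turn, we obtain
\[
R_0T_1T_2\cdots T_J=(I+D_1)(I+D_2)\cdots(I+D_J)R_J .
\]
Also $I-R_J=R_J(\alpha_JK_{11}-E_J)$ has norm at most $0.1+\delta\le0.11$. Hence
\[
\norm{R_0T-I}\le(1+3\delta)^J-1+0.11\le e^{0.03}-1+0.11<0.15 .\qedhere
\]
\end{proof}

We apply $\mathcal{Q}$ with inexact inner solves. Put $\eta=3^{-J-3}$. We call $z$ an \emph{$\eta$-solution} of $(\Omega_j+\cA)z=s$ if $\norm{s-(\Omega_j+\cA)z}_{(j)}\le\eta\norm{s}_{(j)}$. It may be produced by any method.

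\begin{alg}\label{Alg1}
Computation of an approximation $z$ to $\mathcal{Q}r$, where $r=(r_1;r_2)$.
\begin{enumerate}
\item Set $v=r_1$.
\item For $j=J,J-1,\ldots,1$, find an $\eta$-solution $w=(w_1;w_2)$ of $(\Omega_j+\cA)w=(v;0)$ and replace $v$ by $v+\alpha_jw_1$.
\item Return an $\eta$-solution $z$ of $(\Omega_0+\cA)z=(v;r_2)$.
\end{enumerate}
\end{alg}

The \emph{sweep iteration} starts from $u^{(0)}=0$ and sets $u^{(t+1)}=u^{(t)}+z$, where $z$ is the output of Algorithm \ref{Alg1} for $r=b-\cA u^{(t)}$.

\begin{thm}\label{sweep}
Let $A$ and $C$ be accretive, let $\cA$ be nonsingular, and let \eqref{bounds} and \eqref{regime} hold. Then $\norm{I-\cA\mathcal{Q}}_{(0)}\le0.38$, and the output of Algorithm \ref{Alg1} satisfies $\norm{r-\cA z}_{(0)}\le\frac12\norm{r}_{(0)}$. For the sweep iteration,
\begin{equation}\label{rate}
\norm{b-\cA u^{(t)}}_*\le2^{J/2-t}\norm{b}_* .
\end{equation}
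\end{thm}

\begin{proof}
Let $\widehat K=\Omega_0^{1/2}K\Omega_0^{1/2}$. By \eqref{Rj},
\[
\diag(R_0^{-1},I)=I+\widehat K-F,\qquad F=\begin{pmatrix}E_0&\widehat K_{12}\\\widehat K_{21}&\widehat K_{22}\end{pmatrix}.
\]
By \eqref{shifts}, the block diagonal part of $F$ has norm at most $0.1$, and the remaining part has norm at most $\sqrt\delta\le0.1$. Now
\[
\Omega_0^{-1/2}\cA\mathcal{Q}\,\Omega_0^{1/2}=(I+\widehat K)^{-1}\diag(T,I)=\left(I-(I+\widehat K)^{-1}F\right)\diag(R_0T,I).
\]
By Lemma \ref{Lem2}, this matrix differs from $I$ by at most $1.2\cdot1.15-1=0.38$ in norm.

We turn to the inexact solves. By Lemma \ref{Lem1}, a pass through Step 2 replaces $v$ by $T_jv+e$ with $\norm{e}\le\eta\norm{v}$. Since $\norm{T_j}\le2$, induction shows that after $i$ passes $\norm{v}\le3^i\norm{r_1}$, and $v$ differs from its exact value by at most $\eta3^i\norm{r_1}$. The residual left in Step 3 has $\norm{\cdot}_{(0)}$-norm at most $\eta3^J\norm{r}_{(0)}$. Thus
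\[
z=\mathcal{Q}r+(\Omega_0+\cA)^{-1}e',\qquad\norm{e'}_{(0)}\le2\eta3^J\norm{r}_{(0)}=\tfrac2{27}\norm{r}_{(0)}.
\]
Lemma \ref{Lem1} gives $\norm{r-\cA z}_{(0)}\le(0.38+\frac2{27})\norm{r}_{(0)}\le\frac12\norm{r}_{(0)}$.

By \eqref{shifts}, the quotient $\alpha_0k_A/(\beta_0k_C)$ lies in $[2^{J-2},2^J]\subset[2^{-J},2^J]$. Passing from $\norm{\cdot}_{(0)}$ to $\norm{\cdot}_*$ therefore changes a relative residual by a factor of at most $2^{J/2}$, and \eqref{rate} follows.
\end{proof}

\begin{remark}
The scaled inner matrix is $I+\widehat\cA_j$. By \eqref{shifts}, at every level the blocks of $\widehat\cA_j$ satisfy
\begin{equation}\label{scaled}
\frac{\norm{A}}{\alpha_j}\le40\kappa_A,\qquad\frac{\norm{B}}{\sqrt{\alpha_j\beta_j}}\le10\sqrt J\,\kappa_B,\qquad\frac{\norm{C}}{\beta_j}\le10\kappa_C .
\end{equation}
So each block is controlled by its own condition number. The single pair $(\alpha_J,\beta_0)$ would also give an accurate preconditioner, but the middle bound would then be of order $\ell_B\sqrt{k_Ak_C}$.
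\end{remark}

\section{The number of matrix-vector products}\label{Sec3}

All computations are in exact arithmetic, $0<\eps<1$, and the constants in $O(\cdot)$ are absolute. By a \emph{linear scheme} we mean an algorithm that starts from the blocks of its input vectors, multiplies vectors by the given matrices or their transposes, and forms linear combinations. The sequence of operations and all coefficients depend only on the given scalar parameters.

We first need an inner solver that separates the costs of several terms. The following lemma is a linear form of the sliding methods in \cite{LO,KB}. We include a short proof, which uses the extragradient step of Solodov and Svaiter \cite{SS}.

\begin{lem}\label{sliding}
Let $M=\lambda I+N_1+\cdots+N_d$, where $\lambda>0$, $N_i^T=-N_i$ and $\norm{N_i}\le s_i$. There is a linear scheme which, from vectors $f$ and $z_0$, computes $\bar z$ with
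\begin{equation}\label{onerun}
\norm{M\bar z-f}\le\tfrac\lambda3\norm{z_0-M^{-1}f},
\end{equation}
using at most $42^d(1+s_i/\lambda)$ products with $N_i$ for each $i$. After $t\ge1$ consecutive runs started from zero, the residual has norm at most $3^{-t}\norm{f}$.
\end{lem}

\begin{proof}
Since $\norm{M^{-1}}\le1/\lambda$, Eq.\ \eqref{onerun} implies that each run divides the error by at least three. This gives the last assertion.

We prove the rest by induction on $d$. For $d=0$ take $\bar z=f/\lambda$. For $d\ge1$, number the terms so that $s_1$ is the smallest bound, and put
\[
\theta=\lambda+2s_1,\qquad\lambda'=\lambda+\theta,\qquad M'=\lambda'I+N_2+\cdots+N_d .
\]
Given $z_k$, apply the scheme for $M'$ to the right-hand side $f_k=f+\theta z_k-N_1z_k$, starting from $z_k$. Call the output $w_k$, and set
\[
z_{k+1}=z_k-\theta^{-1}(Mw_k-f).
\]
By the induction hypothesis, $\rho_k=M'w_k-f_k$ satisfies $\norm{\rho_k}\le\frac{\lambda'}3\norm{z_k-w_k}+\frac13\norm{\rho_k}$. Thus $\norm{\rho_k}\le\frac{\lambda'}2\norm{z_k-w_k}$. From $M=M'+N_1-\theta I$ we get
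\[
z_{k+1}-w_k=-\theta^{-1}\left(\rho_k+N_1(w_k-z_k)\right).
\]
As $\lambda'/2+s_1=\theta$, it follows that $\norm{z_{k+1}-w_k}\le\norm{z_k-w_k}$. With $z^*=M^{-1}f$, we therefore have
\[
\norm{z_{k+1}-z^*}^2-\norm{z_k-z^*}^2=\norm{z_{k+1}-w_k}^2-\norm{z_k-w_k}^2-\frac{2\lambda}\theta\norm{w_k-z^*}^2\le0 .
\]
Let $p=\lceil6\theta/\lambda\rceil\le7\theta/\lambda$, and let $\bar z$ be the mean of $w_0,\ldots,w_{p-1}$. Then $M\bar z-f=\theta(z_0-z_p)/p$. Its norm is at most $2\theta\norm{z_0-z^*}/p$, which proves \eqref{onerun}.

The number of products with $N_1$ is $2p\le28(1+s_1/\lambda)$. For $i\ge2$, since $s_1\le s_i$, the number of products with $N_i$ is at most
\[
p\left(1+42^{d-1}(1+s_i/\lambda')\right)\le14\cdot42^{d-1}\,\frac{\theta+s_i}\lambda\le42^d(1+s_i/\lambda).\qedhere
\]
\end{proof}

We next treat a general block matrix. It need not be symmetric or definite in any sense, and its blocks may be rectangular.

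\begin{thm}\label{general}
Let $L=(L_{pq})_{p,q=1}^2$ be a real nonsingular matrix, and partition $X=L^{-1}$ like $L^T$. Suppose that positive numbers $\ell_{pq}\ge\norm{L_{pq}}$ and $k_{pq}\ge\norm{X_{qp}}$ are given. Put
\[
\Lambda_0=1+\left|\log_2\frac{k_{11}k_{22}}{k_{12}k_{21}}\right|,\qquad
\norm{r}_\circ^2=k_{11}k_{12}\norm{r_1}^2+k_{21}k_{22}\norm{r_2}^2 .
\]
There is a linear scheme that computes $u$ with $\norm{b-Lu}_\circ\le\eps\norm{b}_\circ$ and, for all $p,q$, uses
\[
O\left((1+\ell_{pq}k_{pq})\,\Lambda_0^{5/2}\left(\Lambda_0+\log\eps^{-1}\right)\right)
\]
products with $L_{pq}$ and $L_{pq}^T$.
\end{thm}

\begin{proof}
Exchanging the two block columns of $L$ changes neither $\Lambda_0$ nor $\norm{\cdot}_\circ$. So we may assume that $k=(k_{11}k_{22}/(k_{12}k_{21}))^{1/2}\ge1$. Multiply block row $p$ by $d_p=(k_{p1}k_{p2})^{1/2}$, and multiply the two block columns by $e_1=k_{21}/d_2$ and $e_2=k_{12}/d_1$. This multiplies $\ell_{pq}$ by $d_pe_q$ and divides $k_{pq}$ by the same number. After the scaling,
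\[
k_{11}=k_{22}=k,\qquad k_{12}=k_{21}=1,
\]
and the residual is to be reduced by the factor $\eps$ in the 2-norm.

Consider the skew-symmetric system
\[
\begin{pmatrix}0&L\\-L^T&0\end{pmatrix}\begin{pmatrix}v\\u\end{pmatrix}=\begin{pmatrix}b\\0\end{pmatrix},
\qquad\text{where}\qquad
\begin{pmatrix}0&L\\-L^T&0\end{pmatrix}^{-1}=\begin{pmatrix}0&-X^T\\X&0\end{pmatrix}.
\]
In the ordering $(v_1,u_1;v_2,u_2)$ it has the form \eqref{sys}, with
\[
A=\begin{pmatrix}0&L_{11}\\-L_{11}^T&0\end{pmatrix},\qquad
B^T=\begin{pmatrix}0&L_{12}\\-L_{21}^T&0\end{pmatrix},\qquad
C=\begin{pmatrix}0&L_{22}\\-L_{22}^T&0\end{pmatrix}.
\]
Here $A$ and $C$ are accretive. The diagonal blocks of the inverse have norms $\norm{X_{11}}$ and $\norm{X_{22}}$, and its off-diagonal blocks have norm $\max(\norm{X_{12}},\norm{X_{21}})$. Hence Theorem \ref{sweep} applies with $k_A=k_C=k$ and $k_B=1$, and $J\le\Lambda_0$ by \eqref{Jbound}. The norm $\norm{\cdot}_*$ is a multiple of the 2-norm, and $b-Lu$ is a part of the residual. By \eqref{rate}, $\lceil J/2+\log_2\eps^{-1}\rceil$ sweeps suffice.

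Each inner matrix $I+\widehat\cA_j$ is the sum of $I$ and four skew-symmetric matrices $N_{pq}$. A product with $N_{pq}$ takes one product with $L_{pq}$ and one with $L_{pq}^T$. By \eqref{shifts}, $\norm{N_{pq}}\le40\sqrt J\,\ell_{pq}k_{pq}$. An $\eta$-solution is obtained from $J+3$ runs of the scheme in Lemma \ref{sliding}. A sweep needs $J+1$ such solutions and one residual evaluation. It therefore takes $O(J^{5/2}(1+\ell_{pq}k_{pq}))$ products with $L_{pq}$ and $L_{pq}^T$.
\end{proof}

\begin{remark}
For scalar blocks, the numbers $L_{pq}X_{qp}$ form Bristol's relative gain array \cite{Bristol}, a scaling-invariant measure of interaction in control theory. Theorem \ref{general} gives their normwise analogues an algorithmic meaning. It applies in particular to nonsymmetric and indefinite saddle point problems.
\end{remark}

We can now prove the main result.

\begin{thm}\label{main}
Let $A$ and $C$ be symmetric positive semidefinite, and let $\cA$ be nonsingular. Suppose that the positive bounds $\ell_A,\ell_B,\ell_C$ and $k_A,k_B,k_C$ are given, and put
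\[
\Lambda=1+\log_2(1+\kappa_A+\kappa_C)+\left|\log_2\frac{k_Ak_C}{k_B^2}\right|,\qquad
\Theta=\Lambda^{5/2}\left(\Lambda+\log\eps^{-1}\right).
\]
There is a linear scheme that computes $u$ with $\norm{b-\cA u}_*\le\eps\norm{b}_*$ using
\begin{align*}
&O\big((1+\sqrt{\kappa_A})\,\Theta\big)&&\text{products with }A,\\
&O\big((1+\kappa_B)\,\Theta\big)&&\text{products with }B\text{ and }B^T,\\
&O\big((1+\sqrt{\kappa_C})\,\Theta\big)&&\text{products with }C.
\end{align*}
If $k_B^2=k_Ak_C$, then $\Theta$ can be replaced by $\Lambda+\log\eps^{-1}$.
\end{thm}

\begin{proof}
Let $H=\diag(A,C)=\frac12(\cA+\cA^T)$ and $U=H^{1/2}$. Since $\diag(I,-I)\cA$ is symmetric, $K_{11}$ and $K_{22}$ are symmetric and $K_{12}=-K_{21}^T$. Hence
\begin{equation}\label{energy}
K^THK=KHK^T=\tfrac12(K+K^T)=\diag(K_{11},K_{22}).
\end{equation}

\emph{Case 1: $k_B^2\ge k_Ak_C$.} Multiply $\cA$ on both sides by $\diag(\sqrt{k_A}I,\sqrt{k_C}I)$. This preserves $\kappa_A,\kappa_B,\kappa_C$ and $\Lambda$. We may thus assume that $k_A=k_C=1\le k_B$, and that $\norm{\cdot}_*$ is the 2-norm. Introduce an auxiliary unknown $\omega=(\xi;\zeta)\in\mathbb{R}^{n+m}$ and the system $L(u;\omega)=(b;0)$, where
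\[
L=\begin{pmatrix}\cA-H&U\\-U&I\end{pmatrix},\qquad
L^{-1}=\begin{pmatrix}K&-KU\\UK&I-UKU\end{pmatrix}.
\]
If $(\rho;\rho')$ is the residual of $(u;\omega)$ in this system, then
\begin{equation}\label{lifted}
b-\cA u=\rho-U\rho',\qquad\text{so}\qquad\norm{b-\cA u}\le(1+\norm{H})^{1/2}\norm{(\rho;\rho')}.
\end{equation}
By \eqref{energy}, $\norm{UK}\le1$ and $\norm{KU}\le1$. The matrix $Y=UKU$ satisfies $Y^TY=\frac12(Y+Y^T)$, again by \eqref{energy}. Thus $(I-Y)^T(I-Y)=I-Y^TY$ and $\norm{I-Y}\le1$. It follows that
\[
\norm{L^{-1}-\diag(K,0)}\le2 .
\]
Now group the unknowns and equations as $(x,\xi;y,\zeta)$. The diagonal blocks of $L$ have norms at most $1+\sqrt{\kappa_A}$ and $1+\sqrt{\kappa_C}$, and its off-diagonal blocks have norm at most $\ell_B$. For the inverse we may take $k_{11}=k_{22}=3$ and $k_{12}=k_{21}=3k_B$. Then $\norm{\cdot}_\circ$ is a multiple of the 2-norm and $\Lambda_0\le\Lambda$. We apply Theorem \ref{general} with tolerance $\eps(1+\kappa_A+\kappa_C)^{-1/2}$. By \eqref{lifted}, this gives the required accuracy with the stated numbers of products with the blocks of $L$. If $k_B^2=k_Ak_C$, then $\Lambda_0=1$, which gives the last assertion.

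No square root has to be computed. Every vector of the first group that occurs in the scheme has the form $(x;A^{1/2}\xi')$, and we store it as the pair $(x,\xi')$. Indeed, the right-hand side and the results of off-diagonal products have this form with $\xi'=0$, and linear combinations preserve it. Moreover,
\[
L_{11}\begin{pmatrix}x\\A^{1/2}\xi'\end{pmatrix}=\begin{pmatrix}A\xi'\\A^{1/2}(\xi'-x)\end{pmatrix},\qquad
L_{11}^T\begin{pmatrix}x\\A^{1/2}\xi'\end{pmatrix}=\begin{pmatrix}-A\xi'\\A^{1/2}(\xi'+x)\end{pmatrix},
\]
so each of these products costs one product with $A$. The second group is handled in the same way with $C$. An off-diagonal product costs one product with $B$ or $B^T$.

\emph{Case 2: $k_B^2<k_Ak_C$.} We apply the sweep iteration to $\cA$ itself. By \eqref{Jbound} and \eqref{rate}, $J\le\Lambda$, and $O(\Lambda+\log\eps^{-1})$ sweeps suffice. Let $\widehat H$ be the symmetric part of $\widehat\cA_j$, and let $\widehat U=\widehat H^{1/2}$. We replace the scaled inner system $(I+\widehat\cA_j)z=s$ by
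\[
\left[I+\begin{pmatrix}\widehat\cA_j-\widehat H&\widehat U\\-\widehat U&0\end{pmatrix}\right]\begin{pmatrix}z\\\omega\end{pmatrix}=\begin{pmatrix}s\\0\end{pmatrix}.
\]
This matrix is the sum of $I$ and three skew-symmetric matrices, built from $A^{1/2}$, $B$ and $C^{1/2}$, respectively. By \eqref{scaled}, their norms are at most
\[
\sqrt{40\kappa_A},\qquad10\sqrt J\,\kappa_B,\qquad\sqrt{10\kappa_C}.
\]
As in Case 1, we store $\omega'$ in place of $\omega=\widehat U\omega'$. A product with one of the three matrices then costs one product with $A$, one each with $B$ and $B^T$, or one with $C$.

As in \eqref{lifted}, the residual of $z$ is at most $(1+40\kappa_A+10\kappa_C)^{1/2}$ times the residual of $(z;\omega)$ in norm. Hence $O(\Lambda)$ runs of the scheme in Lemma \ref{sliding} produce an $\eta$-solution. A sweep takes $O(\Lambda^2)$ runs and one residual evaluation, and the stated counts follow.
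\end{proof}

To reduce the 2-norm of the residual by $\eps$, it suffices to use the tolerance $\eps\,(\min(k_A,k_C)/\max(k_A,k_C))^{1/2}$. If the prices of the three kinds of products are known, then no information about the inverse is needed.

\begin{cor}\label{free}
Let $\cA$ be as in Theorem \ref{main}, and let products with $A$, with $B$ or $B^T$, and with $C$ cost $c_A,c_B,c_C>0$. Put
\[
W=c_A\left(1+\sqrt{\ell_A\norm{K_{11}}}\right)+c_B\left(1+\ell_B\norm{K_{12}}\right)+c_C\left(1+\sqrt{\ell_C\norm{K_{22}}}\right)
\]
and
\[
\Xi=\frac{W\max(\ell_A,\ell_B,\ell_C)}{\min(c_A,c_B,c_C)\min(\ell_A,\ell_B,\ell_C)} .
\]
An algorithm that knows only the prices and $\ell_A,\ell_B,\ell_C$ can compute $u$ with $\norm{b-\cA u}\le\eps\norm{b}$, using products of total cost $O\big(W(\log\Xi)^{5/2}\log(\Xi/\eps)\big)$.
\end{cor}

\begin{proof}
For $w=2^i(c_A+c_B+c_C)$, $i=0,1,\ldots$, run the scheme of Theorem \ref{main} with the guesses
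\[
k_A=(w/c_A)^2/\ell_A,\qquad k_B=w/(c_B\ell_B),\qquad k_C=(w/c_C)^2/\ell_C,
\]
and with the tolerance adjusted as above. Test the residual after each run. The guesses are valid when $w\ge W$, so the process stops with $w<2W$. The operation count of a linear scheme does not depend on whether the guesses are valid. In every run $\Lambda$ and $|\log(k_A/k_C)|$ are $O(\log\Xi)$, so the run costs $O(w(\log\Xi)^{5/2}\log(\Xi/\eps))$. Summing over $i$ completes the proof.
\end{proof}

Each of the three counts is necessary. This part is classical in substance: it is Nemirovsky's adversary argument \cite{Nem}, applied to one block at a time.

\begin{thm}\label{lower}
Fix six bounds with $\kappa_A,\kappa_B,\kappa_C\ge4$. Suppose that a deterministic algorithm accesses $A,B,B^T,C$ only through products with vectors. Suppose also that it returns $u$ with $\norm{b-\cA u}_*\le\eps\norm{b}_*$ for every system as in Theorem \ref{main}, of any dimension, that satisfies these bounds. Then its worst-case numbers of products with $A$, with $B$ or $B^T$, and with $C$ are at least
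\[
\tfrac18\sqrt{\kappa_A}\,\ln\eps^{-1}-1,\qquad\tfrac18\kappa_B\ln\eps^{-1}-1,\qquad\tfrac18\sqrt{\kappa_C}\,\ln\eps^{-1}-1 .
\]
\end{thm}

\begin{proof}
For the first count, take $A=M$, $B=0$, $C=\ell_CI$, $\Sigma=[1/k_A,\ell_A]$ and $s=\sqrt{\kappa_A}$. For the second, take $A=C=0$, $B=M$, $\Sigma=\{t\in\mathbb{R}:1/k_B\le|t|\le\ell_B\}$ and $s=\kappa_B$. The third is analogous to the first. Every symmetric $M$ with spectrum in $\Sigma$ gives an admissible system. For $b=(f;0)$ with $\norm{f}=1$, the algorithm must find $z$ with $\norm{f-Mz}\le\eps$.

Let $\Pi_d$ be the set of real polynomials $\pi$ of degree at most $d$ with $\pi(0)=1$, and let $e_d=\min_{\pi\in\Pi_d}\max_\Sigma|\pi|$. Chebyshev's theorem, applied to the even part of $\pi$ in the second case, gives
\begin{equation}\label{cheb}
e_d\ge\left(\frac{s-1}{s+1}\right)^d\ge e^{-4d/s},
\end{equation}
because $s\ge2$. By the minimax theorem, there is a probability measure on $\Sigma$ for which $\int\pi^2\ge e_d^2$ for all $\pi\in\Pi_d$. By Carath\'eodory's theorem it can be taken finitely supported. It has at least $d+1$ atoms, since otherwise some $\pi\in\Pi_d$ would vanish on its support. Let $Z$ be its tridiagonal Jacobi matrix.

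Suppose that the algorithm always uses at most $N$ products with $M$, and take $d=2N+2$. We put $M=QZQ^T$, choosing the orthonormal columns $q_1=f,q_2,\ldots$ of $Q$ while the algorithm runs. Before the $i$th product, $q_1,\ldots,q_{2i-1}$ are fixed. Choose $q_{2i}$ so that the queried vector lies in the span of $q_1,\ldots,q_{2i}$, and choose any admissible $q_{2i+1}$. This determines the answer, because $Z$ is tridiagonal.

Treat the output $z$ as one more query, and complete $Q$. Then $z$ lies in the span of $q_1,\ldots,q_d$, which is the span of $f,Mf,\ldots,M^{d-1}f$. So $f-Mz=\pi(M)f$ for some $\pi\in\Pi_d$, and $\eps^2\ge\int\pi^2\ge e_d^2$. By \eqref{cheb}, $2N+2\ge\frac14s\ln\eps^{-1}$.
\end{proof}

\section{Comparisons and examples}\label{Sec4}

\paragraph{Comparison with \eqref{KBcounts}.}
Assume that $0<\delta_x\le\ell_A$ and $\delta_y>0$, as the standing assumptions of \cite{KB} imply. Let $\cA(x;y)=(f;0)$. Then $Cy=Bx$, and
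\[
f^Tx=x^TAx+y^TCy\ge x^TAx+\norm{Bx}^2/\ell_C\ge\delta_x\norm{x}^2 .
\]
Hence $\norm{K_{11}}\le1/\delta_x$, and in the same way $\norm{K_{22}}\le1/\delta_y$. We also obtain $x^TAx+y^TCy\le\norm{f}^2/\delta_x$. This gives $\norm{B^Ty}\le\norm{f}+\norm{Ax}\le2\sqrt{\ell_A/\delta_x}\,\norm{f}$, and then
\[
\delta_y\norm{y}^2\le y^TCy+\norm{B^Ty}^2/\ell_A\le5\norm{f}^2/\delta_x .
\]
So we may take $k_A=\sqrt5/\delta_x$, $k_C=\sqrt5/\delta_y$ and $k_B=\sqrt{k_Ak_C}$. The last assertion of Theorem \ref{main} then recovers the counts per digit \eqref{KBcounts} for linear systems.

The improvement can be arbitrarily large. For $A=C=\diag(0,I)$ and $B=\diag(\sigma I,I)$ with small $\sigma>0$, the numbers \eqref{KBcounts} are $\sigma^{-1},\sigma^{-2},\sigma^{-1}$. The numbers \eqref{counts} are of order $1,\sigma^{-1},1$, and $\Lambda=O(\log\sigma^{-1})$. This does not contradict the lower bounds of \cite{KB}, which concern the worst problem with the given extreme singular values.

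\paragraph{Stabilized problems.}
Suppose that $\lambda_{\min}(A)\ge\mu>0$, and that the matrix $G=C+BA^{-1}B^T$ of \cite[Theorem 2]{SMH} satisfies $\lambda_{\min}(G)\ge\nu>0$. Then $K_{22}=G^{-1}$, and \eqref{energy} gives $\mu\norm{K_{11}}^2\le\norm{K_{11}}$ and $\mu\norm{K_{12}}^2\le\norm{K_{22}}$. Thus $k_A=1/\mu$, $k_C=1/\nu$ and $k_B=\sqrt{k_Ak_C}$ are valid bounds.

For the locally stabilized Q1--P0 Stokes discretization on a uniform grid of width $h$, with the constant pressure removed, the standard estimates \cite{ESW} allow $\ell_A\sim1$, $\ell_B\sim h$ and $\ell_C\sim\mu\sim\nu\sim h^2$. The counts per digit are then $O(h^{-1})$, $O(h^{-1})$ and $O(1)$. On the other hand, $B^T$ annihilates the checkerboard pressure, and $C$ annihilates the pressures that are constant on macroelements. Hence $\delta_y=0$ and \eqref{KBcounts} does not apply. The example only illustrates the parameters, since multigrid methods use the mesh and are faster for this particular problem.

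\paragraph{A fixed pair of shifts.}
Consider the bounds $k_A=k_C=k$ and $k_B=\ell_B=1$. Fix shifts with $\alpha\beta\le1$. By symmetry let $\alpha\ge\beta$, and assume that $\alpha k\ge8$. Take $A=0$, $B=I$ and $C=\diag(c_i)$ with $0\le c_i\le k$. Then $K_{11}=C$, $K_{21}=-K_{12}=I$ and $K_{22}=0$.

For any $\gamma\in[1,\alpha k-1]$, the choice $c_i=(\gamma+\alpha\beta/\gamma)/\alpha\le k$ makes $\gamma$ an eigenvalue of $\Omega K$. Eigenvectors belonging to different indices $i$ are orthogonal. So $\cA(\Omega+\cA)^{-1}=(I+\Omega K)^{-1}$ can have any finite subset of $[1/(\alpha k),1/2]$ among its eigenvalues, with orthogonal eigenvectors. By \eqref{cheb} and the measure chosen after it, GMRES with the exact right preconditioner $\mathcal{P}_{MGSS}$ needs at least $\frac14\sqrt{\alpha k/2}\,\ln\eps^{-1}$ steps in the worst case.

At the product $\alpha\beta=1/(100J)$ used by the sweep, and for large $k$, this is at least of order $k^{1/2}(\log k)^{-1/4}$ shifted solves per digit, whatever the ratio $\alpha/\beta$. The sweep needs $O(\log k)$ per digit.

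\paragraph{Alternating solves without commutativity.}
Let $H_1$ and $H_2$ be symmetric positive definite, with eigenvalues in $[1,\chi]$ and $\chi\ge2$. If they commute, the alternating direction method solves $(H_1+H_2)x=f$ with $O(\log\chi)$ shifted solves per digit \cite{PR,BV}. In general, the classical single-shift bound is $O(\sqrt\chi)$; see \cite{Widlund} for an analysis of a particular noncommuting case. The sweep gives a polylogarithmic count whenever $\norm{H_2(H_1+H_2)^{-1}}$ is bounded. This norm is at most one for commuting matrices, and never exceeds $\sqrt\chi$.

\begin{cor}
Let $H_1,H_2$ be as above, and let $\tau\in[1,\sqrt\chi]$ be a given bound for $\norm{H_2(H_1+H_2)^{-1}}$. Then $x$ with $\norm{f-(H_1+H_2)x}\le\eps\norm{f}$ can be computed with
\[
O\left(\tau(\log\chi)^{5/2}\log(\chi/\eps)\right)
\]
products with $H_1$ and solves with matrices $tI+H_1$ and $tI+H_2$, $t\ge0$.
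\end{cor}

\begin{proof}
Take $A=H_1$, $B=I$, $C=H_2^{-1}$ and $b=(f;0)$. Then
\[
K_{11}=(H_1+H_2)^{-1},\qquad K_{21}=H_2(H_1+H_2)^{-1},\qquad K_{22}=(H_1^{-1}+H_2^{-1})^{-1}.
\]
Theorem \ref{sweep} applies with $k_A=1$, $k_B=\tau$, $k_C=\chi$ and $J=O(\log\chi)$. If $r=b-\cA u$, then $f-(H_1+H_2)x=r_1-H_2r_2$ has norm at most $\sqrt{1+\chi}\,\norm{r}_*$. So $O(\log(\chi/\eps))$ sweeps suffice.

We solve $(\Omega_j+\cA)z=s$ by the block elimination of \cite[Algorithm 1]{SMH}:
\[
S_jz_1=g:=s_1-(\beta_jI+C)^{-1}s_2,\qquad z_2=(\beta_jI+C)^{-1}(s_2+z_1).
\]
Here $(\beta_jI+C)^{-1}=\beta_j^{-1}\left(I-(I+\beta_jH_2)^{-1}\right)$ costs one solve. For an approximate $z_1$, the residual is $(g-S_jz_1;0)$, and $\norm{(g;0)}_{(j)}\le(1+10\sqrt J\tau)\norm{s}_{(j)}$. The eigenvalues of $(\alpha_jI+H_1)^{-1}S_j$ lie in $[1,1+100J\tau^2]$, and $S_j$ has condition number at most $2\chi$. Hence CG with the preconditioner $\alpha_jI+H_1$ yields an $\eta$-solution in $O(\sqrt J\,\tau\log\chi)$ steps. Multiplying by $J+1$ and by the number of sweeps gives the result.
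\end{proof}

\section{Conclusion}\label{Sec5}

For nonsingular saddle point systems with symmetric positive semidefinite diagonal blocks, the worst-case number of products with each block is determined, up to polylogarithmic factors, by the condition number of that block. The three counts can be attained together by generalized shift-splitting steps, applied to the system or to an enlargement of it. The off-diagonal block of the inverse fixes the product of the two shifts, and the diagonal blocks fix the range through which their ratio is swept.

The results concern exact arithmetic. The constants, especially in Lemma \ref{sliding}, are large, and we make no claim about practical running times. We do not know which powers of $\Lambda$ are necessary, or whether Theorem \ref{general} extends to matrices with three or more block rows.

\begin{thebibliography}{99}
\small
\bibitem{BYS} Z.-Z. Bai, J.-F. Yin, Y.-F. Su, A shift-splitting preconditioner for non-Hermitian positive definite matrices, J. Comput. Math. 24 (2006) 539--552.
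\bibitem{BGL} M. Benzi, G.H. Golub, J. Liesen, Numerical solution of saddle point problems, Acta Numer. 14 (2005) 1--137.
\bibitem{BV} G. Birkhoff, R.S. Varga, Implicit alternating direction methods, Trans. Amer. Math. Soc. 92 (1959) 13--24.
\bibitem{Bristol} E.H. Bristol, On a new measure of interaction for multivariable process control, IEEE Trans. Automat. Control 11 (1966) 133--134.
\bibitem{CDN} Y. Cao, J. Du, Q. Niu, Shift-splitting preconditioners for saddle point problems, J. Comput. Appl. Math. 272 (2014) 239--250.
\bibitem{CM} C. Chen, C. Ma, A generalized shift-splitting preconditioner for saddle point problems, Appl. Math. Lett. 43 (2015) 49--55.
\bibitem{ESW} H.C. Elman, D.J. Silvester, A.J. Wathen, Finite Elements and Fast Iterative Solvers, Oxford University Press, 2005.
\bibitem{KB} D. Kovalev, E. Borodich, On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms, arXiv:2411.14601, 2024.
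\bibitem{LO} G. Lan, Y. Ouyang, Mirror-prox sliding methods for solving a class of monotone variational inequalities, preprint, 2021.
\bibitem{Nem} A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153--175.
\bibitem{PR} D.W. Peaceman, H.H. Rachford, The numerical solution of parabolic and elliptic differential equations, J. Soc. Indust. Appl. Math. 3 (1955) 28--41.
\bibitem{PS} R. Peng, D.A. Spielman, An efficient parallel solver for SDD linear systems, in: Proc. 46th ACM Symposium on Theory of Computing, 2014, 333--342.
\bibitem{SCKR} A. Salim, L. Condat, D. Kovalev, P. Richt\'arik, An optimal algorithm for strongly convex minimization under affine constraints, in: Proc. AISTATS, 2022.
\bibitem{SMH} D.K. Salkuyeh, M. Masoudi, D. Hezari, On the generalized shift-splitting preconditioner for saddle point problems, Appl. Math. Lett. 48 (2015) 55--61; arXiv:1412.8449.
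\bibitem{SS} M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999) 323--345.
\bibitem{Widlund} O.B. Widlund, On the rate of convergence of an alternating direction implicit method in a noncommutative case, Math. Comp. 20 (1966) 500--515.
\end{thebibliography}

\end{document}
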